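# On What Can Be Built by Iterating Cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-validation over a list of generalizers is again a generalizer, so it can be fed to another round of cross-validation. This paper asks which generalizers such a tower of choices can produce, starting from fixed hypothesis functions. If all hypothesis functions are available, the hierarchy collapses at its second level. Off training sets of three or more elements, that level contains exactly the generalizers that learn at least one target function perfectly. If two hypothesis functions are available, the hierarchy is infinite, but it contains exactly the rules that never abandon a hypothesis upon evidence in its favor. No such rule has a cross-validation error below its training error. With three hypothesis functions this protection disappears. For three or more constant functions, the best cross-validation score compatible with a given guess is found exactly. On m random labels a perfect score first appears at a height of order √m, and nearly any guess can be made to accompany it.

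## 1. Introduction

### 1.1 Background

In [1], Wolpert observes that choosing a generalizer by cross-validation has the same form as choosing a hypothesis function by its agreement with the training set. He calls the first kind of choice meta-generalization. He notes that its result is itself a generalizer (footnote 24), and he proposes ascending further, using cross-validation to choose among schemes for choosing (section 5.6). He also expects over-training to reappear at the meta level.

This describes a hierarchy without saying what is in it. Every step prefers whatever predicted held-out data best. One might therefore hope that everything in the hierarchy retains some respect for the data, however high one climbs. This paper determines how far that hope is justified.

### 1.2 The questions studied here

1. Which generalizers can be built from fixed hypothesis functions by cross-validation alone? Can anti-cross-validation, which picks the candidate with the worst score, be built?

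2. Does each level contain something new?

3. For any training set one can design by hand a generalizer with zero cross-validation error and any desired guess ([1], footnote 25; [2]). Can cross-validation manufacture such generalizers out of a few innocent hypotheses? If so, how many levels does it need?

### 1.3 Outline, and relation to earlier work

Section 2 gives the definitions. Section 3 answers (1) and (2) when the hypotheses are unrestricted. Section 4 answers all three questions for two hypotheses. Section 5 treats three or more.

Cross-validation nested two deep goes back to Stone [3], and anti-cross-validation to [4]. Selecting among many candidates is known to over-fit the cross-validation score [5, 6]. Kohavi [7] noted that leave-one-out fails badly for the majority rule at a tie, and the cross-validation error of that rule is analyzed closely in [8]. That failure at ties is the raw material of sections 4 and 5.

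Kearns and Ron [9] use the fact that the leave-one-out error of a training-error minimizer is at least its training error. Below, this inequality is shown to survive at every height for two hypotheses, and to fail as badly as possible for three.

The results also parallel two themes in voting theory, agenda control [10] and the participation axiom [11], although no result of that theory is used. I know of no earlier characterization of what iterated cross-validation can express.

## 2. Preliminaries

### 2.1 Towers

The input space X and output space Y are finite, and |Y| = r ≥ 2. A training set θ is a set of input-output pairs with distinct inputs. A function h *fits* the pair z = (x, y) if h(x) = y, and *misses* it otherwise. Write θ ⊂ h if h fits all of θ.

A generalizer g assigns a function g(θ) to every training set, including the empty one. It *passes* z ∈ θ if g(θ − z) fits z. Its *score* c(g, θ) is the number of elements of θ that it passes. If it passes all of them, it is *perfect* on θ.

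For a list of generalizers define

CV(g₁, …, g_p)(θ) = g_i(θ), where i is the first index maximizing c(g_i, θ).

A *tower of height 0* is a generalizer that always returns the same hypothesis function. A *tower of height at most k + 1* is CV applied to a list of towers of height at most k. In particular, the lists do not depend on the data.

The score of a fixed hypothesis h_i is s_i(θ), the number of elements of θ that it fits. So height one is ordinary in-sample fitting over a model, with the order of the list acting as a regularizer that breaks ties. Height two is ordinary model selection by cross-validation. Height three is meta-meta-generalization.

On θ − z, CV copies one of its entries. Hence

every element passed by CV(g₁, …, g_p) is passed by some g_i.  (2.1)

The *maximum-entropy universe* of [1] is the one in which all target functions are equally likely. There the labels are independent and uniform, and every generalizer has expected off-training-set error 1 − 1/r.

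### 2.2 Count vectors

Suppose that the available hypotheses are either any two functions or the r constant functions. Let u_j be the number of elements of θ fitted by h_j alone. Every other element is fitted by all of the hypotheses or by none, and so contributes equally to all scores.

By induction on height, the index of the hypothesis returned by a tower g depends only on the vector u. Write it as g(u), and write j for the tower that always returns h_j. Let e_j be the jth unit vector and |u| = Σ u_j. Apart from the common contribution, the score is

c(g, u) = Σ_{j ∈ P(g,u)} u_j,  where P(g, u) = {j : u_j > 0 and g(u − e_j) = j}.

Call a rule g *loyal* if g(u) = j implies g(u + e_j) = j. For a loyal rule,

P(g, u) ⊂ {g(u)}.  (2.2)

### 2.3 Low towers and handicaps

Low towers do nothing new, except near ties.

**Lemma 1.** *Let g have height at most k, and suppose that the numbers s_i(θ) of the hypotheses occurring in g differ pairwise by at least k. Then g(θ) is the hypothesis among them with the largest s_i(θ). If the differences are at least k + 1, then c(g, θ) equals that largest value.*

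**Proof.** Both claims are trivial for k = 0. For k ≥ 1, the two claims for k − 1 show that every entry of g's list returns its own best hypothesis and has that hypothesis's score. This gives the first claim. Removing an element changes each difference by at most one. So the second claim follows by applying the first to each θ − z. ∎

Greater height allows a losing hypothesis repeated rematches against the procedure that rejected it.

**Lemma 2.** *For any h₁, h₂ and any integer d ≥ 0, the rule "return h₁ if s₁ − s₂ ≥ −d, and otherwise h₂" is a tower of height at most d + 1.*

**Proof.** Call the rule M_d, and note that s₁ − s₂ = u₁ − u₂. We have M₀ = CV(1, 2). We check that M_{d+1} = CV(1, M_d).

If u₁ − u₂ ≥ −d, both entries return 1. If u₁ − u₂ = −d − 1, then c(M_d, u) = 0, so the first entry wins. If u₁ − u₂ ≤ −d − 2, then c(M_d, u) = u₂ > u₁, so M_d wins and returns 2. ∎

By exchanging the two hypotheses where necessary, a threshold on s₁ − s₂ at any integer d can be had with height at most |d| + 1.

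## 3. When every hypothesis function is available

As in [1], only guesses off the training set matter. Call two generalizers *equivalent* if, for every θ with at least three elements, they make the same guess at every input outside θ.

**Theorem 1.** *For a generalizer g, the following conditions are equivalent.*

(i) *g is equivalent to a tower.*

(ii) *g is equivalent to a tower of height two.*

(iii) *There is a function h₀ such that g(θ) agrees with h₀ off θ whenever θ ⊂ h₀ and |θ| ≥ 3.*

The proof uses a model whose cross-validation score recognizes a given training set.

**Lemma 3.** *Let θ\* ⊂ h\*, and let b be a function that misses at least two elements of θ\*. There is a tower M of height one such that*

(a) *M is perfect on θ\*, and M(θ\*) = h\*;*

(b) *if M is perfect on a non-empty θ, then θ ⊃ θ\* or θ ⊂ b.*

**Proof.** Call a function a *blocker* if it misses at least two elements of θ\*. The list of M consists of all the blockers, in order of increasing Hamming distance from b, followed by h\*. On θ\*, and on each θ\* − z, the only entry without a miss is h\*. This proves (a).

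Now let M be perfect on a non-empty θ, and put h = M(θ). We first show that

h fits θ, and every earlier entry misses at least two elements of θ.  (3.1)

Suppose h missed some z ∈ θ. The function M(θ − z) does at least as well as h on θ − z, and it fits z. It would therefore beat h on θ, which is impossible. So h is the first entry fitting θ. If an earlier entry missed only z, then M(θ − z) would precede h and fit θ − z. It would also fit z, again a contradiction. This proves (3.1).

Suppose that h = h\* but θ does not contain θ\*. Both sets lie in h\*, so some input of θ\* is absent from θ. Alter h\* at that input and at one other input of θ\*. The result is a blocker missing at most one element of θ, contrary to (3.1).

Suppose next that h is a blocker other than b. Fix the inputs of two elements of θ\* that b misses. If h differs from b at one of these inputs, reset h to b there. Otherwise reset h to b at any one input where they differ. In both cases the result is a blocker. It is closer to b than h is, and it misses at most one element of θ. This also contradicts (3.1).

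The remaining possibility is h = b, in which case θ ⊂ b. ∎

**Proof of Theorem 1.** Clearly (ii) implies (i).

Assume (i), and follow first entries down the tower to a hypothesis h₀. We claim that the tower returns h₀ on every θ ⊂ h₀. By induction on height its first entry does so. That entry is therefore perfect on each such θ and is selected. This gives (iii).

Assume (iii), and let h′ differ from h₀ at every input. For each θ\* with at least three elements and not contained in h₀, let h\* fit θ\* and agree with g(θ\*) elsewhere. Build the model of Lemma 3 with one of two choices of b.

- If h₀ misses two or more elements of θ\*, use b = h₀. Call these models the first group.
- If h₀ misses exactly one element, then h′ misses at least two. Use b = h′, and call these models the second group.

Apply CV to the list consisting of h₀, the first group, and the second group. Order each group by decreasing |θ\*|.

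Let |θ| ≥ 3. If θ ⊂ h₀, the entry h₀ is selected. Otherwise h₀ is not perfect, while the model built for θ is perfect and makes the desired guesses. It remains to see that no earlier model is perfect.

An earlier model of the same group has |θ\*| ≥ |θ| and θ\* ≠ θ, and its b does not fit θ. So it is not perfect, by (b). If θ belongs to the second group, then θ contains no θ\* of the first group and is not contained in h₀. So no model of the first group is perfect either. ∎

**Example.** Anti-cross-validation over any generalizers that return the zero function on all-zero data satisfies (iii). It is therefore equivalent to ordinary cross-validation over ordinary in-sample fitters. An arbitrary generalizer can be made to satisfy (iii) by changing it on a fraction r⁻ᵐ of the training sets of each size m.

**Example.** Height one is not enough. If a tower g of height one passes z, then g(θ) = g(θ − z). Now take the nearest-neighbor generalizer on X = {1, …, 9}, which satisfies (iii). Trained on {(1,0), (2,0), (9,1)}, it fits (5,0). Yet adding (5,0) changes its guess at 6.

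Sterkenburg and Grünwald [12] argue that cross-validation is justified relative to the models supplied to it. Theorem 1 shows how much depends on those models. Being a cross-validation of in-sample fitters places no constraint on a generalizer beyond (iii).

## 4. When two hypothesis functions are available

The lists in section 3 are very long. From now on the supply of hypotheses is small and fixed.

**Theorem 2.** *For two hypotheses and any N ≥ 0, a rule on {u : |u| ≤ N} is computed by a tower if and only if it is loyal. There are 2^{N+1} such rules. Height N suffices for all of them and is necessary for some.*

**Proof.** With only two possible outputs, loyalty says that the set where g = 1 is closed under increasing u₁ and under decreasing u₂.

*Towers are loyal.* Fixed hypotheses are loyal. Suppose that CV over loyal entries selects g at u and returns 1, but selects g′ at u + e₁ and returns 2. By (2.2) and the closure property,

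c(g, u + e₁) = u₁ + 1 > c(g, u) ≥ c(g′, u) ≥ c(g′, u + e₁).

So g′ could not have been selected. The case with 1 and 2 exchanged is the same.

*Counting.* On the vectors of size N − 1, a loyal rule equals 1 exactly when u₁ ≥ t, for some t ∈ {0, …, N}. At size N, loyalty then forces the value 1 when u₁ > t and the value 2 when u₁ < t. It leaves free only the vector v = (t, N − t), at which the score is zero. There is thus one free choice at each of the sizes 0, …, N.

*Loyal rules are towers.* Use induction on N, the case N = 0 being trivial. By symmetry assume g(v) = 1. Then g = 1 wherever u₁ ≥ t. If t = 0, g is a fixed hypothesis.

Otherwise let g′ equal 1 where u₁ ≥ t − 1, and equal g elsewhere. This rule is loyal. Let T and T′ be towers of height at most N − 1 that compute g and g′ on sizes up to N − 1. We claim that CV(T, T′) computes g.

Consider a vector of size at most N − 1 at which g and g′ differ. There u₁ = t − 1 and g(u) = 2. Hence g′(u − e₁) = 2 and g′(u − e₂) = 1, whenever these vectors exist. So T′ has score zero and T is selected.

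Thus CV(T, T′) agrees with g on sizes up to N − 1. Being loyal, it also agrees with g at size N, except possibly at v. At v the scores of T and T′ are 0 and t > 0, and T′(v) = 1 by loyalty. The claim follows.

*Height.* For N ≥ 1, the rule M_{N−1} of Lemma 2 returns 2 at (0, N) and 1 at (0, N − 1). A tower computing it must contain both hypotheses. By Lemma 1 its height cannot be less than N. ∎

By (2.2), a tower over two hypotheses passes only elements that its output fits. However many such towers are searched, and however high they are, none scores better than the better of the two hypotheses.

## 5. When three or more hypothesis functions are available

### 5.1 Over-training of the cross-validation score

The next theorem applies to arbitrary hypotheses and any output space.

**Theorem 3.** *Suppose that on θ the hypotheses h₁, …, h_K have s₁ > ⋯ > s_K, with consecutive differences at least 3. Put Δ = s₁ − s_K. Suppose that for all b < l < i, at least Δ + 2 elements of θ are missed by h_b and fitted by both h_l and h_i.*

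*Then for every t with 1 ≤ t < K there is a tower over these hypotheses, of height at most Δ + 3, that passes every element of θ except*

(a) *those missed by all of h_{t+1}, …, h_K, and*

(b) *those fitted by all of h₁, …, h_t and missed by h_{t+1}.*

*The tower depends on θ only through s₁, …, s_K.*

**Proof.** Say that an element has *type* (b, i) if h_b misses it and h_i fits it. For b < i and any training set θ′, put

x_{bi}(θ′) = [s_b(θ′) − s_i(θ′)] − [s_b − s_i].

Let T_{bi} return h_b when x_{bi} ≥ 1, and h_i otherwise. By Lemma 2 its height is at most Δ + 1. If x_{bi}(θ′) ≥ 2, its score on θ′ is s_b(θ′). If x_{bi}(θ′) ≤ 1, it passes only elements fitted by h_i, so its score is at most s_i(θ′).

For l > t, let G_l be CV of the list consisting of h_l and all the T_{bi} with b ≤ t and i > l. In particular G_K = h_K.

Removing at most two elements from θ leaves the order of the s-values unchanged. On such subsets G_l therefore returns h_l, unless two elements were removed and they share a type (b, i) with b ≤ t and i > l. In that case G_l returns a hypothesis h_b that misses both of them.

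Fix z ∈ θ. We have G_l(θ − z) = h_l for every l > t, and there are two cases for the score of G_l on θ − z.

- If z has no type (b, i) with b ≤ t and i > l, the score is s_l(θ − z), which is at least s_K − 1.
- If z has such a type, G_l passes only elements that h_l fits and that are not of that type. Its score is at most s_l − (Δ + 2) ≤ s_K − 2.

The required tower is CV(G_{t+1}, …, G_K). On θ − z it returns h_l for the least l in the first case.

If all of h₁, …, h_t fit z, that l is t + 1, so z is passed unless (b) holds. If one of them misses z and (a) does not hold, that l is the largest index of a hypothesis fitting z, so z is passed. ∎

**Example.** Let X = {0,1}^d and Y = {0,1}, and let h_l be the lth input bit. Draw m distinct inputs uniformly in the maximum-entropy universe, with m → ∞ and 2^d/m² → ∞. Up to a vanishing total variation distance, the events "h_l fits z" are independent fair coin tosses.

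Let K = O(log m), and sort the hypotheses by their s-values. The chance that two s-values differ by less than 3 is O(K²/√m). Each count required in Theorem 3 is about m/8, while Δ is O(√(m log K)) in probability. So the theorem applies with probability tending to one.

- For K = 2, the least cross-validation error rate of any tower tends to 1/2, by section 4.
- For K = 3 and t = 1, a tower of height of order √m has a rate tending to 3/8. By Lemma 1, all towers of height o(√m) have rates tending to 1/2.
- For K = ⌈3 log₂ m⌉ and t = ⌊K/2⌋, the number of elements of kinds (a) and (b) is zero with probability tending to one. So some tower has zero cross-validation error.

To check the last item, condition on the s-values. The sets fitted by the various hypotheses are then independent uniform subsets of θ, each of relative size 1/2 + o(1). The expected number of elements of kinds (a) and (b) is therefore at most 2m(1/2 + o(1))^{K/2}, which tends to zero.

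### 5.2 The exact law for constant hypothesis functions

Now let the hypotheses be the r constant functions. A count vector a records how often each class occurs in θ.

Given a class y, form a set of classes as follows. Start with {y}. As long as some class j outside the set has a_j no greater than the total count of the set, add j. Additions never lower the total, so the final set does not depend on their order. Call it C(a, y).

**Theorem 4.** *If a tower g returns y at a, then P(g, a) ⊂ C(a, y).*

*Conversely, suppose that r ≥ 3 and that every a_j ≥ 2, and put Δ = max a_j − min a_j. For every y there is a tower g of height at most 2Δ + r + 1 with g(a) = y and P(g, a) = C(a, y).*

The converse rests on the following lemma, which is proved in appendix A.

**Lemma 4.** *Let r ≥ 3 and let every a_i ≥ 2. For each class j there is a tower B_j of height at most 2Δ + 2 such that*

(a) *B_j(a) = j and P(B_j, a) = {j};*

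(b) *c(B_j, a − e_j) > 0;*

(c) *c(B_j, a − e_i) = 0 for every i ≠ j.*

**Proof of Theorem 4.** The first claim holds at height 0. Suppose that g = CV(g₁, …, g_p) returns y at a. The selected entry returns y, so by induction its score is at most the total count of C(a, y). No other entry has a higher score.

If j ∈ P(g, a), then by (2.1) some entry has score at least a_j. So a_j is at most the total count of C(a, y), and hence j ∈ C(a, y).

For the converse, list C(a, y) in order of addition as y = j₁, j₂, …. Put D₁ = B_y and D_{p+1} = CV(D_p, B_{j_{p+1}}). We show by induction that D_p(a) = y and P(D_p, a) = {j₁, …, j_p}. For p = 1 this is (a). For the inductive step write j = j_{p+1}.

- At a, the score of D_p is at least a_j, which is the score of B_j. So D_p is selected.
- At a − e_i with i ≠ j, B_j has score zero. So D_p is selected.
- At a − e_j, D_p has score zero by (c) and (2.1). By (b), B_j is selected, and by (a) it returns j.

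This completes the induction. There are at most r − 1 steps, which gives the bound on the height. ∎

**Example.** For a = (2, 3, 6), the best scores of towers guessing the first, second and third classes are 2, 5 and 11. For a = (2, 3, 4) they are 2, 9 and 9.

If y is a most frequent class, then C(a, y) contains every class. So every training set in which each of r ≥ 3 classes occurs at least twice has a perfect tower.

In the maximum-entropy universe with fixed r ≥ 3, the central limit theorem shows that both Δ and the least difference between two counts are of order √m in probability. Combining Lemma 1 with Theorem 4 gives a threshold. *The least cross-validation error rate among towers of height at most k tends to 1 − 1/r if k/√m → 0. It is exactly zero, with probability tending to one, if k/√m → ∞.*

### 5.3 Prescribing the guesses

The towers of Theorem 4 are tailored to one count vector. They can be assembled into a single tower that is fixed before the data are seen.

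**Theorem 5.** *Let r ≥ 3, and let Ω be a finite set of count vectors, of any sizes, with all entries at least 2. Let φ be any rule such that C(a, φ(a)) contains every class for all a ∈ Ω. Then a single tower over the constant functions agrees with φ on Ω. Moreover, at every a ∈ Ω the entry selected at its top level has zero cross-validation error.*

**Proof.** Let N be the largest size in Ω, and consider only vectors of size at most N. For a ∈ Ω, Theorem 4 gives a tower that returns φ(a) at a and is perfect there. We modify it so that it cannot be perfect at u ∈ Ω unless u ≤ a in every coordinate.

Fix a class l. For i ≠ l, the rule "return l if u_l > a_l, and otherwise i" is a loyal rule for two hypotheses. By Theorem 2 it is a tower. Substitute it for every occurrence of the fixed hypothesis i in our tower, simultaneously for all i ≠ l.

The region u_l ≤ a_l is closed under removal of elements, so the tower is unchanged there. Outside that region all of its ingredients return l, and so it returns l.

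Perform this substitution for l = r, r − 1, …, 1 in turn, and call the result E_a. On vectors u ≤ a it agrees with the original tower. In particular it returns φ(a) at a and is perfect there.

On any other u, E_a returns the least l with u_l > a_l. It then also returns l at u − e_i for each i ≠ l. So if u ∈ Ω, it is not perfect at u.

Finally, apply CV to the towers E_a, listed in order of increasing |a|. At u ∈ Ω the entry E_u is perfect. An earlier entry E_a has |a| ≤ |u| and a ≠ u, so u ≤ a fails and E_a is not perfect. Hence E_u is selected. ∎

Call a count vector *balanced* if its smallest entry is at least 2 and its largest is at most twice its smallest. In the maximum-entropy universe with fixed r, this fails only with exponentially small probability.

If a is balanced and y is not the unique rarest class, then a second class can be added to {y}, and after that all the others. So *on balanced training sets, every rule of the counts that avoids the unique rarest class is a tower.* One can always guess the second-rarest class, for instance, with the top level reporting a flawless cross-validation record each time.

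**Example.** Let r = 3, and consider balanced vectors in which class 3 is no more frequent than either of the others. Anti-cross-validation between classes 1 and 2 is a tower on these vectors. By Theorem 2 it cannot be built without the third hypothesis, although that hypothesis is never the final guess.

The exception for the rarest class cannot be removed. Suppose that classes 1 and 2 tie for rarest at u, with all other classes more frequent, and that a tower g returns 1 there. Then 1 ∈ P(g, u + e₁), while C(u + e₁, 2) = {2}. By Theorem 4, g cannot return the rarest class at u + e₁. So no tower over the constant functions returns a rarest class on every training set.

## 6. Conclusion

The main conclusions of this paper are:

1. With unrestricted hypotheses, meta-meta-generalization by cross-validation adds no expressive power. Two levels already give every generalizer that learns some target perfectly.

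2. With two hypotheses, every level adds something, and the towers are exactly the loyal rules. Their cross-validation scores cannot be over-trained.

3. With three hypotheses, the scores can be over-trained. On random labels this begins at heights of order √m. Three constant functions, or O(log m) binary functions, suffice for a perfect score.

4. For constant functions, C(a, y) gives the exact limit on the score that can accompany the guess y. Wherever this limit is a perfect score, the guesses can be prescribed at will.

The following problems are not settled here:

1. Finding the exact best score for three or more arbitrary hypotheses. For three input bits, the limiting error rate lies between 1/8, the fraction of elements missed by all three, and 3/8.

2. Classifying the towers over constant functions that make guesses not covered by Theorem 5.

3. Extending the results to V-fold cross-validation and to random tie-breaking. All of the proofs above use leave-one-out scores, with ties broken by list order.

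## Appendix A. The proof of Lemma 4

Fix j. For distinct classes i and k, both different from j, let T_{ik} return i if u_i − a_i ≥ u_k − a_k, and k otherwise. These rules are loyal and do not depend on u_j. By Lemma 2 they are towers of height at most Δ + 1.

Let 𝒯 be a list of all of them. Let β(u) be their largest score at u, and let b(u) be the output of the first one that attains it. Neither β nor b depends on u_j.

Define L₀ = CV(j, 𝒯) and L_{q+1} = CV(L_q, 𝒯). We claim that

L_q(u) = j if β(u) = 0 or u_j ≥ β(u) + q, and otherwise L_q(u) = b(u).  (A.1)

For q = 0 this holds because the fixed hypothesis j has score u_j. Assume it for q, and consider L_{q+1} in four cases.

1. If β(u) = 0, the first entry is selected and returns j.

2. If β(u) > 0 and u_j < β(u) + q, then L_q and the first best entry of 𝒯 both return b(u).

3. If β(u) > 0 and u_j > β(u) + q, then L_q(u − e_j) = j. So L_q has score at least u_j > β(u). It is selected and returns j.

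4. If β(u) > 0 and u_j = β(u) + q, we show that L_q has score zero, so that b(u) is returned. First, L_q(u − e_j) ≠ j. Next suppose that L_q(u − e_i) = i for some i ≠ j. By (A.1), β(u − e_i) > u_j − q = β(u) and b(u − e_i) = i. Thus an entry of 𝒯 attaining β(u − e_i) returns i there. By (2.2) its score there is at most u_i − 1, whereas its score at u is at least u_i. Hence β(u) > β(u − e_i), a contradiction.

This proves (A.1). Put B_j = L_Δ, which has height at most 2Δ + 2.

If B_j(u) = i ≠ j, then some entry of 𝒯 returns i at u with positive score. By (2.2) that entry also returns i at u − e_i. Therefore

B_j(u) = i ≠ j implies a_k − u_k > a_i − u_i for some k ≠ j.  (A.2)

In words, among the classes other than j, a class that has lost the most elements relative to a is never returned.

By (A.2), B_j returns j at a, at a − e_j and at a − 2e_j. Also by (A.2), it does not return i at a − e_i for any i ≠ j. This proves (a). It also gives c(B_j, a − e_j) ≥ a_j − 1 > 0, which is (b).

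For (c), fix i ≠ j. If k ≠ j, including the case k = i, then (A.2) gives B_j(a − e_i − e_k) ≠ k.

It remains to consider u = a − e_i − e_j. Since r ≥ 3, there is a third class k. The rule T_{ki} returns k at u − e_k, so β(u) ≥ a_k > 0. Moreover u_j = a_j − 1 < a_k + Δ. By (A.1), B_j(u) ≠ j.

So B_j passes no class at a − e_i, which proves (c). ∎
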